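# Discounting in Games across a Continuum of Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-level turn-based stochastic games of Chatterjee and Majumdar when the $k$-th reward has an arbitrary nonnegative weight $d(k)$ that tends to $0$. We prove that all such games have pure optimal strategies that are eventually memoryless if and only if no finite linear combination of shifts of $d$ changes sign infinitely often. When $\sum d(k)$ diverges, a strategy is called optimal if its loss over $N$ rounds tends to $0$. Every mixture of discount factors satisfies the condition.

For a fixed mixture given by rational atoms and a rational piecewise polynomial density, we prove a dichotomy. Comparing the value with a threshold is in NP $\cap$ coNP if there are finitely many discount factors, and is EXPTIME-complete otherwise. The second case covers hyperbolic discounting $1/(1+\kappa k)$ for each fixed rational $\kappa>0$. These games can therefore be solved exactly, although their values can be transcendental. Under hyperbolic discounting, comparing two states is EXPTIME-complete already for ordinary Markov decision processes, and approximation to a precision given in binary is PSPACE-complete already for deterministic games.

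## 1 Introduction

Stochastic games on graphs are a standard model of sequential decisions against an adversary, and discounting is the standard way to compare rewards that arrive at different times. A discount factor $\beta$ fixes one time scale, of about $1/(1-\beta)$ steps. Chatterjee and Majumdar [10] proposed a model for decisions on different time scales. In their *two-level* games, an undiscounted reachability game is played between the ticks of a slower clock, and only the ticks are discounted. They showed that pure memoryless strategies are optimal and that rational data give rational values. They also showed that Markov decision processes (MDPs) are solvable in polynomial time, and games in NP $\cap$ coNP.

These games still have a single discount factor. In their motivating example, economic policy, no such factor is agreed upon. A planner who weighs parties with different horizons, or who is unsure of the right factor, must average over $\beta$ [20]. Averaging against a measure $\mu$ gives the $k$-th reward the weight
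$$d(k)=\int\beta^k\,d\mu(\beta).$$
The best-known case is *hyperbolic* discounting, $d(k)=1/(1+\kappa k)$, which is used in behavioral economics and in reinforcement learning [12, 19].

With such weights the best move depends on the time, and values need not be algebraic. Truncating the horizon gives approximations, but does not decide which of two moves is better. It is therefore unclear whether optimal strategies have a finite description, and whether the games can be solved exactly.

Both questions are understood for finitely many discount factors, even with a separate reward function for each. Feinberg and Shwartz [13] showed that MDPs then have optimal strategies that are memoryless from some time on. Altman, Feinberg and Shwartz [1] extended this to games, and algorithms appear in [2, 9]. The work closest to ours is by Carmon and Shwartz [7]. They treat MDPs with $d(k)=\sum_i c_i\beta_i^k$, where $1>\beta_1>\beta_2>\cdots$. These weights decay exponentially, so hyperbolic discounting is excluded. Chatterjee, Doyen and Singh [8] showed that, among weighted averages, only discounted sums and mean payoff admit memoryless optimal strategies.

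As in these papers, the objective here is fixed at the start of the play. Equilibria between successive selves of a player are a different subject [14]. To our knowledge, neither finite memory nor decidability was known for hyperbolic discounting, even for MDPs.

We prove three results.

1. We characterize the weights $d(k)\to0$ for which all two-level games have eventually memoryless optimal strategies (Theorem 3). They include every mixture of discount factors.
2. For each fixed *elementary* mixture, defined in Section 2, the threshold problem is in NP $\cap$ coNP if the mixture has finite support, and is EXPTIME-complete otherwise (Theorem 4). In the second case, comparing two states is EXPTIME-complete even for MDPs with no lower level. Hyperbolic discounting with rational $\kappa$ falls in this case.
3. For hyperbolic discounting with fixed rational $\kappa$, approximation to a precision given in binary is PSPACE-complete, even for deterministic games (Theorem 5).

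For the first result we run the strategy improvement method of Hoffman and Karp [16] in an ordered space of sequences. This space plays the role that rational functions play for Blackwell optimality [6, 17]. For the EXPTIME upper bound we show that optimal play becomes memoryless after exponentially many rounds. We solve the earlier rounds exactly using Baker's bound for linear forms in logarithms [3].

For the lower bound we extract from the weights a pulse at an exponentially distant time, and run a Turing machine backwards from it. We use the stack encoding of Siegelmann and Sontag [18]. Simulating a machine by value iteration is an idea of Balaji et al. [4], whose input includes a horizon written in binary. Here no horizon is given, and the discount sequence is fixed.

## 2 Definitions

**Game graphs.** A *game graph* is a finite directed graph $(S,E)$ without dead ends, with a partition $(S_1,S_2,S_P)$ of its states. Player $i$ chooses the successor at states in $S_i$. At a state in $S_P$, the successor is drawn from a given distribution on the outgoing edges. The graph is an *MDP* if $S_2=\emptyset$, and is *deterministic* if $S_P=\emptyset$. Strategies $\sigma$ of player 1 and $\pi$ of player 2 may use history and randomization. A *pure memoryless* strategy selects one successor for each state of its player.

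**Two-level games.** As in [10], a *two-level game* adds a partition $(S_u,S_l)$ of $S$ into upper and lower states, and a reward function $r:S_u\to\mathbb R_{>0}$. Player 1 must have a strategy that reaches $S_u$ almost surely, from every state and against every opponent. The game is *one-level* if $S_l=\emptyset$. We write $\omega_0,\omega_1,\dots$ for the successive upper states of a play.

**Discounted objectives.** A *discount sequence* is a sequence $d(k)\ge0$ with $d(k)\to0$. Put
$$D_N=\sum_{k<N}d(k),\qquad f_N=\sum_{k<N}d(k)\,r(\omega_k),$$
omitting the terms for which $\omega_k$ does not exist. Player 1 maximizes and player 2 minimizes the expectation of $f_N$. We write $\mathrm{val}_N(s)$ for the value from $s$. The games of [10] are those with $d(k)$ proportional to $\beta^k$.

**Optimal strategies.** A strategy $\sigma$ is *optimal* if, for every state $s$,
$$\mathrm{val}_N(s)-\inf_\pi\mathbb E_s^{\sigma,\pi}[f_N]\longrightarrow0\qquad(N\to\infty).$$
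The definition for player 2 is symmetric. If $d$ is summable, this is ordinary optimality for the infinite sum.

A play is in *phase* $k$ when it has made exactly $k$ visits to $S_u$, counting the current state. A strategy is *eventually memoryless* if it follows a pure memoryless strategy $\sigma_k$ in phase $k$, and $\sigma_k$ is the same for all large $k$. Such a strategy uses finite memory.

**Mixtures.** A *mixture* is a sequence $d(k)=\int\beta^k\,d\mu(\beta)$, where $\mu$ is a nonzero finite measure on $[0,1)$. It is *elementary* if
$$\int A\,d\mu=\sum_i a_iA(t_i^m)+\int_0^1A(t^m)\,h(t)\,dt\tag{1}$$
for all continuous $A$. Here $m\ge1$ is an integer, the finitely many $a_i>0$ and $t_i\in[0,1)$ are rational, and $h\ge0$ is piecewise polynomial with rational coefficients and breakpoints.

Taking no atoms and $h(t)=jt^{j-1}$ gives hyperbolic discounting with $\kappa=m/j$. Finite rational mixtures and uniform measures on rational intervals are also elementary. Multiplying $\mu$ by the normalizing factor $1-\beta$ of [10] preserves the class.

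**Decision problems.** The sequence $d$ is fixed, and the input is a game with rational data in binary.

- The *threshold problem* asks, for a state $s$ and a rational $q$, whether $\lim_N(\mathrm{val}_N(s)-qD_N)>0$. For summable $d$, this asks whether the normalized value exceeds $q$.
- The *comparison problem* asks, for states $s$ and $s'$, whether $\lim_N(\mathrm{val}_N(s)-\mathrm{val}_N(s'))>0$.

For mixtures, these limits exist in $[-\infty,\infty]$ by Section 3.

We use two classical results.

**Theorem 1 (Reachability games [11]).** *Suppose that a game stops on reaching a target state, with a nonnegative payoff that depends on that state, and pays $0$ if it never stops. Then both players have pure memoryless strategies that are optimal from every state.*

The *height* of an algebraic number is the largest absolute value of a coefficient of its minimal integer polynomial.

**Theorem 2 (Linear forms in logarithms [3]).** *Let $\Lambda=b_0+\sum_{i=1}^jb_i\log\alpha_i$, with $j\ge2$ and principal logarithms. Suppose the $\alpha_i\neq0$ and the $b_i$ lie in a number field of degree at most $\Delta$. Suppose their heights are at most $H_\alpha\ge4$ and $H_b\ge4$, respectively. Put $\Omega=(\log H_\alpha)^j$ and $C=(16j\Delta)^{200j}$. Then $\Lambda=0$ or $|\Lambda|>(H_b\Omega)^{-C\Omega\log\Omega}$.*

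## 3 Strategy Complexity

For a power series $R(z)=\sum_j\rho_jz^j$, write
$$\langle R\rangle_k=\sum_{j\ge0}\rho_j\,d(k+j)$$
when the sum converges. Thus $\langle1\rangle_k=d(k)$ and $\langle zR\rangle_k=\langle R\rangle_{k+1}$. We call $d$ *non-oscillating* if, for every real polynomial $p$, the sequence $\langle p\rangle$ is eventually nonnegative or eventually nonpositive.

**Theorem 3.** *For a discount sequence $d$, the following are equivalent.*

1. *The sequence $d$ is non-oscillating.*
2. *In every two-level game, both players have eventually memoryless optimal strategies.*
3. *In every one-level MDP, player 1 has an eventually memoryless optimal strategy.*

*If they hold, then for every game there are $\gamma,y\in\mathbb R^S$ with $\mathrm{val}_N=D_N\gamma+y+o(1)$, where $\gamma=0$ if $d$ is summable.*

We first analyze a single phase, then find the strategies for the late phases, and finally work backwards to phase $0$.

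**Single phases.** Split each upper state into a state that pays the reward and has one successor, followed by a lower state that makes the move. This preserves payoffs and phases. We may therefore assume that all choices are made at lower states.

A pure memoryless $\sigma$ is *proper* if it reaches $S_u$ almost surely from every state against every opponent. A *pair* $(\sigma,\pi)$ consists of a proper $\sigma$ and a pure memoryless $\pi$.

Let $Q^{\sigma\pi}$ be the stochastic $S\times S_u$ matrix that gives the distribution of $\omega_0$ from each state. Let $P^{\sigma\pi}$ be the $S_u\times S_u$ matrix whose row $s$ is the row of $Q^{\sigma\pi}$ at the successor of $s$.

The pair *fits* $x\in\mathbb R^{S_u}$ if $\bar x=Q^{\sigma\pi}x$ satisfies, for all edges $(s,s')$ with $s\in S_l$,
$$\bar x(s)\ge\bar x(s')\ \text{ if }s\in S_1,\qquad \bar x(s)\le\bar x(s')\ \text{ if }s\in S_2.$$
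These are at most $|E|$ inequalities $\ell(x)\ge0$ with $\ell$ linear. We call the $\ell$ the *forms* of the pair.

**Lemma 1.** *(a) Every $x$ is fitted by some pair.*

*(b) If $(\sigma,\pi)$ fits $x$, then $Q^{\sigma'\pi}x\le Q^{\sigma\pi}x\le Q^{\sigma\pi'}x$ for every pair $(\sigma',\pi')$. The same holds for $P$.*

*(c) Suppose $(\sigma_k,\pi_k)$ fits $x_k$ for $0\le k\le N$, and has matrices $Q_k,P_k$. Suppose also that $x_N\ge0$ and $x_k=d(k)r+P_{k+1}x_{k+1}$ for $k<N$. Then playing $\sigma_k$ and $\pi_k$ in phase $k$ is $\|x_N\|_\infty$-optimal for $f_N$, and $\|\mathrm{val}_N-Q_0x_0\|_\infty\le\|x_N\|_\infty$.*

**Proof.** (a) Adding a constant to $x$ does not affect fitting, so assume $x>0$. Apply Theorem 1 with target $S_u$ and payoff $x$. The value is at least $\min x>0$ everywhere. If the optimal $\sigma$ were not proper, player 2 could avoid $S_u$ surely against it from some state, which is impossible. Hence the optimal strategies form a pair. The optimality equations show that it fits $x$.

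(b) Until $S_u$ is reached, $\bar x$ evaluated along the play is a bounded submartingale under $\sigma$, whatever player 2 does. Under $\pi$ it is a bounded supermartingale, whatever player 1 does. Optional stopping gives the claim. The rows of $P$ are rows of $Q$.

(c) All $x_k$ are nonnegative. So the argument for (b) applies to arbitrary opponents, including a player 1 who may never reach $S_u$ and then receives $0$. By backward induction, the strategies are optimal for $f_N+x_N(\omega_N)$, with value $Q_0x_0$. This payoff exceeds $f_N$ by an amount between $0$ and $\|x_N\|_\infty$. ∎

**Signs of series.** Let $\mathcal R$ be the space of real rational functions whose poles in the closed unit disc are simple and are roots of unity. If $d$ is not summable, we also forbid a pole at $1$.

**Lemma 2.** *Let $d$ be non-oscillating and $R\in\mathcal R$. Then $\langle R\rangle_k$ is defined and tends to $0$. It is eventually positive, eventually negative, or eventually zero.*

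**Proof.** The coefficient sequence of $R$ is the sum of a periodic sequence and an absolutely summable one. This gives the first claim when $d$ is summable. Otherwise the periodic part has mean zero. Since $d$ is eventually monotone (take $p=1-z$), summation by parts gives the first claim again.

For the second claim, first let $R=p$ be a polynomial and put $e=\langle p\rangle$. For each real $c$, the sequence
$$e_{k+1}-ce_k=\langle(z-c)p\rangle_k$$
is eventually of one weak sign. Taking $c=1$ shows that $e$ is eventually monotone. As it tends to $0$, it is eventually zero or eventually of one strict sign. In the latter case $e_{k+1}/e_k$ eventually lies in $(0,1]$, and eventually stays on one side of each $c$. Hence this ratio converges to some $b\in[0,1]$.

Next let $R=p/q$, where $q$ has no zero in the closed disc. Then $1/q=\sum c_jz^j$ with $\sum|c_j|<\infty$, and $\langle R\rangle_k=\sum_jc_je_{k+j}$. If $e$ is eventually zero, so is $\langle R\rangle$. Otherwise dominated convergence gives $\langle R\rangle_k/e_k\to1/q(b)\ne0$.

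In general, $R_0=(1-z^j)R$ has no pole in the closed disc for some $j\ge1$. Since $\langle R\rangle_k\to0$, telescoping gives $\langle R\rangle_k=\sum_{i\ge0}\langle R_0\rangle_{k+ij}$. So $\langle R\rangle$ has the eventual sign of $\langle R_0\rangle$. ∎

**Strategy improvement.** Let $d$ be non-oscillating, and consider a pair with matrix $P$. Put $g=0$ if $d$ is summable. Otherwise let $g$ be the Cesàro limit of $P^jr$, which is positive. In both cases $Pg=g$, and the entries of
$$R(z)=(I-zP)^{-1}r-\frac{g}{1-z}$$
lie in $\mathcal R$. Put $u_k=\langle R\rangle_k$. From $(I-zP)R=r-g$ we get
$$u_k=d(k)(r-g)+Pu_{k+1}.\tag{2}$$
We call the pair *stable from $T$* if each of its forms satisfies
$$\ell(g)>0,\qquad\text{or}\qquad \ell(g)=0\ \text{ and }\ \ell(u_k)\ge0\text{ for all }k\ge T.\tag{3}$$

**Lemma 3.** *If $d$ is non-oscillating, some pair is stable from some $T$.*

**Proof.** Let $\mathbb V$ be the vector space of elements $(c,u)$, with $c\in\mathbb R$ and $u=\langle A\rangle$ for some $A\in\mathcal R$. We identify sequences that eventually agree, and require $c=0$ if $d$ is summable. Order $\mathbb V$ first by $c$ and then by the eventual sign of $u$. The order is total by Lemma 2. We order $\mathbb V^{S_u}$ coordinatewise.

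The element $(c,u)$ stands for $c\sum_{j\ge k}d(j)+u_k$. Accordingly, define the linear shift
$$\Theta(c,u)=\bigl(c,\ k\mapsto u_{k+1}-c\,d(k)\bigr).$$

Given $(c,u)\in\mathbb V^{S_u}$, any finitely many linear forms have the same signs at $(c,u)$ as at the real vector $c+u_k$, for large $k$. Hence Lemma 1(a) and (b) hold in $\mathbb V^{S_u}$.

We claim that $w\ge P\Theta w$ implies $w\ge0$, for any stochastic matrix $P$. Write $w=(c,u)$. Then $c\ge Pc$, so $c$ is a constant $c_0$ on each recurrent class of $P$. On that class, for large $k$ and all $j$,
$$u_k\ge P^ju_{k+j}-c_0(D_{k+j}-D_k).$$
If $c_0<0$, then $d$ is not summable and the right side tends to $+\infty$, a contradiction. Thus $c\ge0$ on the recurrent classes. Since $c\ge P^jc$ for all $j$, we get $c\ge0$ everywhere. The set where $c=0$ is closed under $P$. On this set, for large $k$, we have $u_k\ge P^ju_{k+j}$, and the right side tends to $0$. This proves the claim.

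Put $B^{\sigma\pi}(w)=(0,d\,r)+P^{\sigma\pi}\Theta w$. By (2), the element $w^{\sigma\pi}=(g,u)$ of the pair is a fixed point of $B^{\sigma\pi}$. The claim gives
$$w\ge B^{\sigma\pi}(w)\Rightarrow w\ge w^{\sigma\pi},\qquad w\le B^{\sigma\pi}(w)\Rightarrow w\le w^{\sigma\pi}.\tag{4}$$

For each proper $\sigma$, choose a minimal element $w_\sigma$ among the finitely many $w^{\sigma\pi}$. Apply Lemma 1 to $\Theta w_\sigma$ in the game where player 1 must follow $\sigma$. This gives a $\pi'$ that minimizes $B^{\sigma\pi'}(w_\sigma)$ in all coordinates. In particular $B^{\sigma\pi'}(w_\sigma)\le w_\sigma$. By (4) and minimality, $w^{\sigma\pi'}=w_\sigma$. Therefore
$$w_\sigma\le B^{\sigma\pi}(w_\sigma)\quad\text{for all pure memoryless }\pi.\tag{5}$$

Now choose $\sigma$ so that $w=w_\sigma$ is maximal. Let $(\sigma',\pi')$ fit $\Theta w$, and write $w_{\sigma'}=w^{\sigma'\pi''}$. By Lemma 1(b) and (5),
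$$B^{\sigma'\pi''}(w)\ge B^{\sigma'\pi'}(w)\ge B^{\sigma\pi'}(w)\ge w.$$
By (4) we get $w_{\sigma'}\ge w$, and maximality gives equality. All the displayed inequalities are then equalities, so $w=w^{\sigma'\pi'}$ by (4). Thus $(\sigma',\pi')$ fits $\Theta w^{\sigma'\pi'}$, which is (3) for some $T$. ∎

**Proof of Theorem 3.** Assume statement 1. Take any pair that is stable from $T$, with its vectors $g$ and $u_k$. Use this pair in all phases $k\ge T$, and put $v_k=u_k$ for these $k$. For $k=T-1,\dots,0$, put
$$v_k=d(k)(r-g)+P_{k+1}v_{k+1},\tag{6}$$
and choose for phase $k$ a pair that fits $Kg+v_k$ for all large $K$. Such a pair exists because there are finitely many pairs and fitting is defined by linear inequalities. By (2), equation (6) holds for all $k$.

Every chosen pair fits $g$. By Lemma 1(b), all pairs that fit $g$ give the same vector $Qg$. Hence $P_kg=g$ for all $k$.

Fix $\eta>0$, and for $k\le N$ put
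$$x_k=(D_N-D_k+\eta)\,g+v_k.$$
By (6), $x_k=d(k)r+P_{k+1}x_{k+1}$. We check the other hypotheses of Lemma 1(c) for large $N$.

If $d$ is summable, then $x_k=v_k$ is fitted by the pair of phase $k$, and $x_N=u_N\ge0$.

Suppose $d$ is not summable. Since $v_k\to0$, condition (3) gives a $T'$ such that the stable pair fits $Kg+v_k$ for all $K\ge\eta$ and $k\ge T'$. For each of the finitely many $k<T'$, the coefficient $D_N-D_k+\eta$ tends to infinity. So all $x_k$ are fitted once $N$ is large. Also $x_N=\eta g+u_N>0$ for large $N$.

In both cases $\limsup_N\|x_N\|_\infty\le\eta\|g\|_\infty$. The strategies do not depend on $\eta$, which is arbitrary. By Lemma 1(c) they are optimal, and $\mathrm{val}_N=D_N\gamma+y+o(1)$ with
$$\gamma=Q_0g,\qquad y=Q_0v_0.\tag{7}$$
This proves statement 2, which implies statement 3.

Finally, suppose that $\langle p\rangle$ takes both strict signs infinitely often, where $p=\sum_{i=0}^jp_iz^i$. Let $K>\max|p_i|$, and build a one-level MDP as follows. The initial state loops with probability $1/2$, and otherwise moves to a choice state. There player 1 selects one of two paths to an absorbing state. One path has rewards $K+p_0,\dots,K+p_j$, and all other rewards in the MDP equal $K$.

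The choice state is $\omega_k$ with probability $2^{-k}$, for each $k\ge1$. The two paths then differ in payoff by $\langle p\rangle_{k+1}$. An eventually memoryless strategy takes the strictly worse path for some $k$. It therefore loses at least $2^{-k}|\langle p\rangle_{k+1}|$ for all large $N$, so statement 3 fails. ∎

**Corollary 1.** *For every mixture, both players have eventually memoryless optimal strategies in every two-level game.*

**Proof.** We have $d(k)\to0$ and $\langle p\rangle_k=\int\beta^kp\,d\mu$. Let $\nu=|p|\mu$. If $\nu$ has no mass on $(0,1)$, then $\langle p\rangle_k=0$ for $k\ge1$.

Otherwise let $b>0$ be the supremum of the support of $\nu$. For small $\varepsilon>0$, the polynomial $p$ has one sign $\nu$-almost everywhere on $(b-2\varepsilon,b]$. This interval contributes at least $(b-\varepsilon)^k\,\nu((b-\varepsilon,b])$ in absolute value. The rest contributes $O((b-2\varepsilon)^k)$. Hence $d$ is non-oscillating. ∎

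The same conclusion holds for every discount sequence given by a logarithmico-exponential function, such as $(1+\kappa k)^{-a}$ or $\exp(-k^a)$ with $a>0$. These functions are closed under shifts and linear combinations, and each is eventually of one sign [15].

## 4 Computational Complexity

The ordered field property of [10] fails for mixtures. Take $d(k)=1/(k+1)$ and a cycle of two upper states with rewards $3$ and $1$. From the first state,
$$\mathrm{val}_N-2D_N\longrightarrow1-\tfrac12+\tfrac13-\cdots=\log2.$$
Exact solution is nevertheless possible.

**Theorem 4.** *Fix an elementary mixture $\mu$.*

1. *Optimal strategies for two-level games can be computed in exponential time, and the threshold and comparison problems are in EXPTIME.*
2. *If $\mu$ has finite support, both problems are in NP $\cap$ coNP.*
3. *Otherwise, the threshold problem is EXPTIME-hard for one-level games, and the comparison problem is EXPTIME-hard for one-level MDPs. Rewards in $\{1,2,3\}$ suffice.*

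Below, "poly" denotes a polynomial in the input size, which may depend on $\mu$. For $A\in\mathcal R$ we have
$$\langle A\rangle_k=\int\beta^kA(\beta)\,d\mu(\beta).\tag{8}$$This follows by dominated convergence. The partial Taylor sums of $A$ are $O(1/(1-\beta))$ on $[0,1)$, which is integrable if $d$ is summable. They are uniformly bounded if $A$ has no pole at $1$.

On each closed piece of $h$, the rational function $A(t^m)h(t)$ has no pole. Indeed, a pole of $A$ at $1$ occurs only when $d$ is summable, and then $h$ vanishes at $1$.

**Bounding the number of phases.** We first bound the $T$ of Lemma 3.

**Lemma 4.** *Let $A\in\mathcal R$ have rational coefficients, and polynomial degree and bit size. Then the sign of $\langle A\rangle_k$ is constant for $k\ge2^{\rm poly}$. If $\mu$ has finite support, it is constant for $k\ge{\rm poly}$.*

**Proof.** Assume $A\neq0$. On each piece where $h$ is not identically zero, write $\varphi(t)=A(t^m)h(t)$ in lowest terms. Consider the complex zeros and poles of these functions, the points $t_i$, and the breakpoints, including $0$ and $1$. By root separation [5], any two distinct ones are more than $\vartheta=2^{-\rm poly}$ apart.

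Nonreal poles come in conjugate pairs, so every pole is at distance at least $\vartheta/2$ from its piece. Hence $|\varphi|\le2^{\rm poly}$. Each $|A(t_i^m)|$ is zero or lies between $2^{-\rm poly}$ and $2^{\rm poly}$.

Expand (8) by (1), and discard the atoms with $A(t_i^m)=0$. If nothing remains, or only an atom at $0$, then $\langle A\rangle_k=0$ for $k\ge1$. Otherwise let $b>0$ be the largest value of $t$ in the remaining support.

Suppose $b$ is a remaining atom. It contributes at least $2^{-\rm poly}b^{mk}$ in absolute value. Everything else contributes at most $2^{\rm poly}b^{mk}/k$, so the atom determines the sign for $k\ge2^{\rm poly}$. If the support is finite, the second bound improves to $2^{\rm poly}(\lambda b)^{mk}$, with $\lambda<1$ depending only on $\mu$. Then $k\ge{\rm poly}$ suffices.

Otherwise $b$ is the right end of the last piece on which $h$ is not identically zero. The interval $(b-\vartheta,b)$ contains no atom and no zero of $\varphi$. Moreover, $|\varphi|\ge2^{-\rm poly}$ on $[b-\vartheta/2,b-\vartheta/4]$. So the interval contributes at least $2^{-\rm poly}(b-\vartheta/2)^{mk}$ in absolute value, and the rest contributes at most $2^{\rm poly}(b-\vartheta)^{mk}$. The interval determines the sign for $k\ge{\rm poly}/\vartheta$. ∎

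**Comparing values exactly.** The next lemma lets us carry out the recursion (6), including the detection of ties.

**Lemma 5.** *Let $A=U/V\in\mathcal R$, with $U,V\in\mathbb Q[z]$. Suppose $V$ has polynomial degree and bit size, and $U$ has degree and bit size $2^{\rm poly}$. Then the sign of $\Lambda=\int A\,d\mu$ can be computed in time $2^{\rm poly}$.*

**Proof.** The atoms contribute a rational number of bit size $2^{\rm poly}$. On a piece $[a,b]$, reduce $A(t^m)h(t)$ to lowest terms, and split it into a polynomial and a proper fraction. The integral of the polynomial is again a rational number of that size.

The proper fraction has polynomial degree and coefficients of bit size $2^{\rm poly}$. Its poles $\alpha$ are roots of $V(t^m)$ outside $[a,b]$. Expand it into partial fractions. Terms of order at least two have algebraic integrals, and
$$\int_a^b\frac{dt}{t-\alpha}=\log\frac{b-\alpha}{a-\alpha}.$$
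This logarithm is principal, because $[a,b]$ subtends an angle of less than $180^\circ$ at $\alpha$.

Thus $\Lambda=b_0+\sum_{i\le j}b_i\log\alpha_i$ with $j\le{\rm poly}$. We pad with zero terms if $j<2$. All the numbers lie in the splitting field of $V(t^m)$, whose degree is at most $({\rm poly})!\le2^{\rm poly}$. The $\alpha_i$ have height $2^{\rm poly}$.

Each $b_i$ results from polynomially many arithmetic operations on roots of $V(t^m)$ and on rationals of bit size $2^{\rm poly}$. An operation at most doubles the largest logarithmic Weil height and adds $\log2$. Together with the degree bound, this shows that the $b_i$ have height at most $\exp(2^{\rm poly})$.

In Theorem 2, therefore, $C$, $\Omega$ and $\log H_b$ are all at most $2^{\rm poly}$. So $\Lambda=0$ or $|\Lambda|\ge\exp(-2^{\rm poly})$, and it suffices to approximate $\Lambda$ to $2^{\rm poly}$ bits. The poles are $2^{-\rm poly}$-separated from each other and from their pieces. Polynomial roots and logarithms can be approximated in time polynomial in the number of bits. ∎

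**Proof of Theorem 4, parts 1 and 2.** For each pair, the matrices, the forms, $g$ and $R$ are computable in polynomial time. Choose $T=2^{\rm poly}$ so that Lemma 4 applies to every $\ell(R)$ of every pair. Then (3) need only be checked at $k=T$. Enumerate the pairs, and find a stable one using Lemma 5.

Let $V$ be a common denominator of its vector $R$ and of $1/(1-z)$. Represent each entry of $v_k$ as $\int(U/V)\,d\mu$. We start from $v_T=\int\beta^TR\,d\mu$ and apply (6), using $d(k)=\int\beta^k\,d\mu$. Over a common denominator, each step adds polynomially many bits to the coefficients. So Lemma 5 applies throughout.

A pair fits $Kg+v_k$ for all large $K$ exactly when each of its forms has $\ell(g)>0$, or has $\ell(g)=0$ and $\ell(v_k)\ge0$. Hence the pairs for all phases are found with $2^{\rm poly}$ sign tests. By (7), both decision problems reduce to a rational comparison involving $\gamma$ and one more sign test. In the summable case we use $\lim D_N=\int(1-\beta)^{-1}d\mu$.

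If $\mu$ has finite support, then $T$ is polynomial and all these numbers are rationals of polynomial size. Guess the pairs for phases $0,\dots,T$. Properness, stability and fitting can be verified in polynomial time. Every verified guess yields the exact values, so it certifies either answer. ∎

**Lower bound.** We now prove part 3. The reduction has four steps.

*Step 1: a machine as a homogeneous map.* Fix a deterministic machine with two binary stacks that decides an EXPTIME-complete language within $J=2^{\rm poly}$ steps, and then stays in its final state.

Following [18], encode a stack $b_1b_2\dots$, padded with zeros, by $x=\sum_i(2b_i+1)4^{-i}\in[0,1]$. The top bit is $\min(1,\max(0,4x-2))$. Popping gives $4x-2b_1-1$, and pushing $b$ gives $(x+2b+1)/4$.

Represent the control state by $0/1$ coordinates. A conjunction of tests is a minimum, and $\min(x,\chi)$ selects $x\in[0,1]$ according to a flag $\chi\in\{0,1\}$. Summing over the possible transitions expresses one step of the machine. Finally, replace the constant $1$ by an extra coordinate that never changes.

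We obtain a fixed map $F$ built from rational linear maps and positive parts, so $F(\lambda x)=\lambda F(x)$ for $\lambda\ge0$. The input gives a rational initial vector $\xi$ with entries in $[0,1]$. For all $i\ge J$, a designated coordinate "out" of $F^i(\xi)$ is $1$ if the input is accepted, and $-1$ otherwise.

*Step 2: a distant pulse.* Put $p_0(z)=\prod_i(z-t_i^m)^2$ and $\mu'=p_0\mu$. Since $\mu$ has infinite support, $\mu'$ is nonzero, and it has no atoms. Let $b$ be the supremum of its support, which is rational. Put $d'(k)=\int\beta^k\,d\mu'=\langle p_0\rangle_k$.

By the Cauchy–Schwarz inequality, $\rho(k)=d'(k+1)/d'(k)$ is strictly increasing. Its limit is $b$.

Just to the left of $t=b^{1/m}$, the function $(b-t^m)p_0(t^m)h(t)$ is a positive polynomial. Integrating over an interval of length proportional to $1/(k+1)$ gives
$$\int\beta^k(b-\beta)\,d\mu'\ge c_1b^k(k+1)^{-c_2}$$
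for constants $c_1,c_2>0$. Since $d'(k)\le d'(0)b^k$, there is a fixed integer $j$ with $\rho(k)\le b-(k+2)^{-j}$ for all $k$.

For an integer $M=2^{\rm poly}$ chosen below, put
$$c=b-(M+3)^{-j},\qquad e(k)=c\,d'(k)-d'(k+1).$$
Thus $e$ is a combination of a fixed number of shifts of $d$, with bounded coefficients of polynomial size. There is a $\tau>M$ such that $e(k)>0$ for $k<\tau$, $e(\tau)\le0$, and $e(k)<0$ for $k>\tau$. Hence
$$\psi(k)=\max\bigl(0,\min(e(k),-e(k+2))\bigr)\tag{9}$$
is positive at $\tau-1$, and vanishes outside $\{\tau-2,\tau-1\}$.

*Step 3: a network.* A *network* is a finite system of equations for sequences. Each sequence $Y$ has one equation, of one of three types:

- (i) $Y(k)=d(k)$;
- (ii) $Y(k)=\sum_ic_iY_i(k+1)$, with rational $c_i$ and $\sum_i|c_i|\le1$;
- (iii) $Y(k)=\max(Y_1(k+1),0)$.

An acyclic network can compute any map built from rational linear maps and positive parts, up to a delay and a positive factor. To see this, arrange the computation in layers, copy values by type (ii), and scale down each linear layer as a whole. Shifts of $d$ are obtained by copying a sequence of type (i).

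We can therefore build, in polynomial time, a network with a sequence $Z$, a vector of sequences $X$, and a sequence $O$ such that
$$Z(k)=\lambda\,\psi(k+L_0),\qquad X(k)=\tfrac12\lambda'F(X(k+L))+\tfrac12\,\xi\,Z(k+1),$$
$$O(k)=\frac1L\sum_{i=1}^LX_{\rm out}(k+i).$$
Here $\lambda,\lambda'>0$, $L_0$ and $L\ge2$ do not depend on the input. Take $M=L(J+2)+L_0+3$.

Each equation is $1$-Lipschitz, and every cycle passes through an equation for $X$ with coefficient $1/2$. So the network has a unique bounded solution, which we can write down.

The term $Z(k_0+1)$ is positive for either one value or two consecutive values of $k_0$, and is zero otherwise. These values lie in distinct residue classes modulo $L$, and exceed $L(J+2)$. For each of them, $X(k_0-iL)$ is a positive multiple of $F^i(\xi)$ whenever $0\le iL\le k_0$. All other $X(k)$ vanish. It follows that $O(0)$ and $O(1)$ are positive if the input is accepted, and negative otherwise.

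*Step 4: games and MDPs.* Create two upper states $Y^+$ and $Y^-$ for each sequence $Y$, and an absorbing upper state $o$. Rewards equal $2$ unless stated otherwise.

- For type (i), $Y^\pm$ has reward $2\pm1$ and moves to $o$.
- For type (ii), $Y^\pm$ moves with probability $|c_i|$ to $Y_i^\pm$ if $c_i>0$, and to $Y_i^\mp$ if $c_i<0$. The remaining probability goes to $o$.
- For type (iii), player 1 chooses at $Y^+$ between $Y_1^+$ and $o$. Player 2 chooses at $Y^-$ between $Y_1^-$ and $o$.

Let $W_k(s)$ be the value from $s$ of the payoff $\sum_{i\ge0}d(k+i)(r(\omega_i)-2)$. At each visit to a state of $X$, the play leaves the cyclic part with probability at least $1/2$. So the time to reach $o$ has exponential tails, uniformly over strategies.

Consequently $W_0(s)=\lim_N(\mathrm{val}_N(s)-2D_N)$. Moreover, $W$ is the unique bounded solution of the optimality equations with $W_k(o)=0$. The assignment $W_k(Y^\pm)=\pm Y(k)$ solves these equations. Hence the threshold problem for $O^+$ and $q=2$ decides the input.

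To obtain an MDP, change type (iii). Let player 1 choose at $Y^+$ between $Y_1^+$ and $Y_1^-$, and let $Y^-$ move to $Y_1^-$. Absorption is still uniformly fast. Since $\max(x,x')-x'=\max(x-x',0)$, the sequences
$$\tfrac12\bigl(W_k(Y^+)-W_k(Y^-)\bigr)$$
form a bounded solution of the network. Hence comparing $O^+$ with $O^-$ decides the input. This completes the proof of Theorem 4. ∎

If we add to this MDP an initial state that chooses between $O^+$ and $O^-$, its unique optimal move is determined by the sign of $O(1)$. So even finding an optimal first move is EXPTIME-hard.

**Approximating values.** The sign in the reduction above may be that of a doubly exponentially small number. Under hyperbolic discounting, computing polynomially many bits is already hard.

**Theorem 5.** *Let $d(k)=1/(1+\kappa k)$ for a fixed rational $\kappa>0$, and let $y$ be as in Theorem 3. Given a two-level game, a state $s$ and $\varepsilon>0$ in binary, $y(s)$ can be approximated within $\varepsilon$ in polynomial space. This is PSPACE-hard even for deterministic one-level games.*

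**Proof.** Here $\mu$ has a positive density on $(0,1)$ and no atoms. By the proof of Lemma 4, the eventual sign of $\ell(u_k)$ is the sign of $\ell(R(\beta))$ just below $1$. So a stable pair can be found in polynomial space. By (8),
$$\|u_k\|_\infty\le d(k)\max_{[0,1]}\|R\|_\infty\le2^{\rm poly}/k.$$
Choose $T'=2^{\rm poly}$ beyond the time of stability, with $\|v_{T'}\|_\infty\le\varepsilon/2$. Run (6) backwards from the zero vector at $T'$, rounding at each step with error at most $\varepsilon/(2T')$. This takes polynomial space.

To bound the error, let $Q$ belong to a pair that fits $Kg+v$ for large $K$. By Lemma 1(b),
$$Qv=\max_\sigma\min_\pi Q^{\sigma\pi}(Kg+v)-K\gamma$$
for large $K$, where $(\sigma,\pi)$ ranges over pairs. This is $1$-Lipschitz in $v$, so the errors at most add up. By (7) we obtain $y$ within $\varepsilon$.

For hardness, take a polynomial-space machine that halts within $J=2^{\rm poly}$ steps and then stays in its final configuration. Store each configuration bit together with its negation. One step is then computed by a layered monotone circuit without constants, of some depth $L-1\ge1$. Put
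$$\tau=JL+4,\qquad c=d(\tau+1)/d(\tau),\qquad e(k)=c\,d(k)-d(k+1).$$
Now $e(\tau)=0$, so the only nonzero term of (9) is $\psi(\tau-1)$. It is a positive rational of polynomial size.

Define $o$ and $W_k$ as before, with default reward $2$. Paths to $o$ with rewards $(2+c,1)$ and $(2,2,2-c,3)$ have $W_k=e(k)$ and $W_k=-e(k+2)$, respectively. Add a state at which player 2 chooses between these paths. Add a state $Z$ at which player 1 chooses between that state and $o$. Then $W_k(Z)=\psi(k+2)$.

Make the OR gates of the circuit states of player 1, and the AND gates states of player 2, with edges to their inputs. Make each input bit $X_i$ a state of player 1 with an edge to the $i$-th output gate. If bit $i$ is $1$ in the initial configuration, give $X_i$ an edge to $Z$ as well.

Every play has at most two rewards different from $2$. Hence the truncated payoffs converge uniformly, and $y=W_0$. We have $W_k(X_i)=0$ for $k>JL$. By backward induction, $W_{(J-j)L}(X_i)$ equals $\psi(\tau-1)$ times bit $i$ of the configuration after $j$ steps. At the accepting bit, $y$ is therefore $\psi(\tau-1)$ if the machine accepts, and $0$ otherwise. Take $\varepsilon=\psi(\tau-1)/3$. ∎

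## 5 Conclusion

We have determined which discount sequences make optimal play in two-level games eventually memoryless. Every mixture of time scales has this property. For fixed elementary mixtures, the bound NP $\cap$ coNP of [10] persists when there are finitely many time scales. With a continuum of them, as in hyperbolic discounting, the games remain exactly solvable but become EXPTIME-complete.

Two questions are left open. For $d(k)=(1+\kappa k)^{-a}$ with $a\ne1$, Theorem 3 applies, but the values involve polylogarithms and related functions, and we do not prove decidability. For MDPs we have proved hardness of comparing two states and of finding an optimal move, but not of the threshold problem.
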